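\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}

\title{Transported Anchor Momentum and the Epoch Complexity of\\ Linear Shuffling Momentum Methods under a Lipschitz Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known guarantees for the Shuffling Momentum Gradient (SMG) algorithm on convex finite sums reproduce those of plain random reshuffling. We show that its anchor momentum reduces variance once each gradient is evaluated at an extrapolated point. Let the $n$ components be convex and $L$-smooth, and let their average be $\mu$-strongly convex with an $M$-Lipschitz Hessian. Let $\sigma^2$ bound both the gradient variance at the solution and $L$ times the initial gap. With $\kappa=L/\mu$, put
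\[
\Tcal=\min\Big\{\sqrt{\kappa},\ 1+\sqrt{\kappa/n}+\big(M\sigma/(\mu^2\sqrt n)\big)^{1/4}\Big\}.
\]
Under random reshuffling, our method converges linearly, using $\Ocal(\Tcal\log^2(2\kappa))$ expected epochs per digit of accuracy. It takes one gradient per sample in each epoch, stores a constant number of vectors, and never uses the sample indices. Without strong convexity, its rate in $T$ expected epochs is $\tilde\Ocal(n^{-1/4}T^{-2})$. We also prove that, at high accuracy and in high dimension, $\Tcal$ is optimal up to logarithmic factors among all one-gradient methods that are linear within each epoch, whatever their step sizes, momentum coefficients and memory. This lower bound holds when gradients carry a polynomially small error, which our method tolerates. It also holds for exact gradients if the coefficients are prescribed and amplify perturbations at most polynomially.
\end{abstract}

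\section{Introduction}\label{sec:intro}
This paper concerns the finite-sum problem
\begin{equation}\label{eq:erm}
\min_{w\in\R^d}\Big\{F(w):=\frac1n\sum_{i=1}^n f_i(w)\Big\},
\end{equation}
where $n\ge2$ and every $f_i$ is convex and $L$-smooth. We assume that a minimizer $w_*$ exists and write $F_*:=F(w_*)$. If $F$ is $\mu$-strongly convex, we write $\kappa:=L/\mu$.

\textbf{Shuffling gradient methods.}
The standard training loop for \eqref{eq:erm} draws a fresh uniform permutation in each epoch, evaluates one gradient per sample, and keeps a few vectors in memory. Without momentum, this loop is known as random reshuffling. After $T$ epochs its error is $\Ocal(n^{-1/3}T^{-2/3})$ on convex problems and $\tilde\Ocal(1/(nT^2))$ on strongly convex ones, once $T$ is large enough \cite{MKR20,NTP21}.

\textbf{Shuffling momentum methods.}
The SMG algorithm \cite{SMG21} mixes each sampled gradient with an \emph{anchor}, the average of the gradients from the preceding epoch. This design fits shuffling well, because a complete pass reproduces the full gradient. Tran, Tran-Dinh and Nguyen \cite{SMG24} proved that SMG attains the two rates above, and they place it with the shuffling SGD methods, apart from variance reduction. Their bounds get worse as the momentum grows. This leaves the basic question open: \emph{how much can momentum gain in the standard training loop?}

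There are two natural benchmarks for strongly convex problems. Accumulating a full gradient in each epoch and applying Nesterov's method takes $\Ocal(\sqrt\kappa)$ epochs per digit of accuracy, with no benefit from a large $n$. Accelerated variance reduction takes $\Ocal(1+\sqrt{\kappa/n})$ passes per digit. However, it needs either a second gradient of each sampled component or a table indexed by the samples.

\textbf{Contributions.}
We answer the question, up to logarithmic factors and in the model described below, when $F$ is strongly convex with an $M$-Lipschitz Hessian. The components need not have Hessians. Let $\sigma^2$ bound the gradient variance at $w_*$, and define
\begin{equation}\label{eq:T}
\Tcal:=\min\Big\{\sqrt{\kappa},\ 1+\sqrt{\frac\kappa n}+\Big(\frac{M\sigma}{\mu^2\sqrt n}\Big)^{1/4}\Big\}.
\end{equation}
\begin{enumerate}
\item We keep the SMG update, but evaluate the gradient at an extrapolated point and compute the anchor in an epoch that does not move. Inside an accelerated outer loop, this takes $\Ocal(\Tcal\log^2(2\kappa))$ expected epochs per digit (Theorem~\ref{thm:sc}). If the initial gap exceeds $\sigma^2/L$, there is also a start-up cost independent of the accuracy. The method needs bounds on the problem constants. It uses one gradient per step, $\Ocal(d)$ memory and no sample indices.
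\item Without strong convexity, the method has rate $\tilde\Ocal(n^{-1/4}T^{-2})$ under a Lipschitz Hessian, and $\tilde\Ocal(n^{-1/2}T^{-2})$ for logistic regression with bounded features (Corollaries~\ref{cor:cvx} and~\ref{cor:log}). Here $T$ is the expected number of epochs.
\item We prove that $\tilde\Omega(\Tcal)$ epochs are necessary, at high accuracy and in high dimension, for every \emph{linear momentum method} (Definition~\ref{def:lin} and Theorem~\ref{thm:lb}). This class contains SMG, heavy-ball and Nesterov momentum with arbitrary schedules, and our method. The bound assumes either a polynomially small gradient error, or exact gradients and prescribed coefficients of polynomially bounded gain. Our upper bound holds under such an error, so the two bounds match in one model (Corollary~\ref{cor:minimax}).
\end{enumerate}
For example, if $L$, $M$ and $\sigma$ are of order one, then $\Tcal\asymp1+\sqrt\kappa/n^{1/8}$. On ill-conditioned problems, the best linear momentum method therefore gains a factor $n^{1/8}$ over full-batch acceleration, while variance reduction gains $n^{1/2}$. If $n\ge M^2\sigma^2/\mu^4$, and in particular if $F$ is quadratic, momentum matches accelerated variance reduction up to logarithms.

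\textbf{Related work.}
We review the closest results and identify the ideas that we borrow.

\textbf{\textit{Shuffling gradient methods.}}
Liu \cite{Liu26} showed that random reshuffling tolerates steps of order $1/L$ and never has a worse rate than SGD. The noise term in his convex rate is of order $\min\{(nT)^{-1/2},n^{-1/3}T^{-2/3}\}$. For a strongly convex $F$ with a Lipschitz Hessian, Li \cite{Li26} proved the rate $\tilde\Ocal((nT)^{-2}+n^{-1}T^{-3})$, which is tight for constant steps \cite{SS20}. The lower bounds in \cite{SS20,CLY23}, like all those collected in the survey \cite{Emm27}, concern one method with one family of step sizes. Our Lemma~\ref{lem:epoch} is a variant of the one-epoch case of Liu's theorem. We include a short proof by the stability technique of \cite{NJN19,SKM21}.

\textbf{\textit{Shuffling momentum methods.}}
Besides \cite{SMG21,SMG24}, Nesterov momentum applied between epochs gives an $\Ocal(1/T)$ convex rate \cite{NASG22}, and momentum applied at every step is analyzed in \cite{QMM24}. We know of no earlier dimension-free linear rate that improves on $\sqrt\kappa$ epochs per digit for our problem class with one gradient per step and $\Ocal(d)$ memory.

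\textbf{\textit{Variance reduction and gradient transport.}}
SVRG \cite{JZ13} evaluates each sampled component twice, and SAGA \cite{DBL14} stores a table. The rate $1+\sqrt{\kappa/n}$ is attained with independent sampling \cite{AZ17,LZ18} and is optimal \cite{LZ18,WS16}. We do not improve on it. Shuffled SVRG is analyzed in \cite{MSR23}. Arjevani \cite{Arj17} showed that, under independent sampling, variance-reduced rates require the sample indices. Evaluating a gradient at an extrapolated point is the \emph{implicit gradient transport} of Arnold et al.\ \cite{AMB19}, which Cutkosky and Mehta \cite{CM20} used under a Lipschitz Hessian. Those works obtain sublinear rates with running averages. Our contribution is to combine transport with an exact epoch anchor and to let the extrapolation factor grow as the error falls. We also use Hessian stability \cite{KSJ18} and inexact accelerated proximal steps \cite{SLB11,LMH15}. Our lower bound builds on Nesterov's chain \cite{Nes04}. Noise was used to slow progress along a chain, by a different mechanism, in \cite{WBS21}.

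\section{Transported Shuffling Momentum Gradient Algorithm}\label{sec:algo}
The basic step is a round of two epochs on the function
\[
P(w):=F(w)+\frac\lambda2\norm{w-y}^2,\qquad P_*:=\min P,
\]
where $\lambda\ge0$ and $y\in\R^d$ are given. Every epoch uses a new uniform permutation, independent of the past.

\begin{algorithm}[ht]
\caption{One round of transported SMG}\label{alg:round}
\begin{algorithmic}[1]
\State \textbf{Input:} points $x,y$, weight $\lambda\ge0$, learning rate $\eta>0$, momentum $\beta\in[0,1)$.
\State Spend one epoch at $x$ and set $m_0:=\frac1n\sum_i\nabla f_i(x)+\lambda(x-y)$.
\State Set $w_0:=x$ and draw a permutation $\pi$.
\For{$i:=0,\dots,n-1$}
\State $z_i:=x+(w_i-x)/(1-\beta)$.
\State $g_i:=\nabla f_{\pi(i+1)}(z_i)+\lambda(z_i-y)$.
\State $w_{i+1}:=w_i-\frac\eta n\big(\beta m_0+(1-\beta)g_i\big)$.
\EndFor
\State \textbf{Output:} $x^+:=x+\frac{15}{16}(\bar w-x)$, where $\bar w:=\frac1{n+1}\sum_{i=0}^nw_i$.
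\end{algorithmic}
\end{algorithm}

The update of $w_i$ is that of SMG, except that SMG queries the gradient at $w_i$. To see the effect of querying at $z_i$, take $\lambda=0$ and a quadratic component $f$. Then
\[
\beta m_0+(1-\beta)\nabla f(z_i)=\big[\nabla f(w_i)-\nabla f(x)+\nabla F(x)\big]+(1-\beta)\big[\nabla f(x)-\nabla F(x)\big].
\]
The first bracket is the SVRG direction, and the second term vanishes as $\beta\to1$. For general functions $\beta$ cannot be too close to one, since $z_i$ would leave the region where $P$ is nearly quadratic.

Informally, this trade-off explains \eqref{eq:T}. The nearly quadratic region has radius about $\lambda/M$, and the noise of one epoch displaces $z_i$ by about $\sigma/(\lambda\sqrt n)$. The region is larger than the noise when $\lambda\gtrsim(M\sigma/\sqrt n)^{1/2}$. An accelerated outer loop then removes the regularization in about $\sqrt{\lambda/\mu}$ steps. Algorithm~\ref{alg:acc} is this outer loop.

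\begin{algorithm}[ht]
\caption{Accelerated transported SMG}\label{alg:acc}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$ and parameters $\lambda,\eta,\zeta,J,K,\beta_0,\dots,\beta_{J-1}$. Set $x_{-1}:=x_0$.
\For{$k:=0,\dots,K-1$}
\State $y_k:=x_k+\frac{k-1}{k+2}(x_k-x_{k-1})$ and $P_k:=F+\frac\lambda2\norm{\cdot-y_k}^2$.
\Repeat
\State Set $x:=x_k$.
\State For $j=0,\dots,J-1$, replace $x$ by the output of Algorithm~\ref{alg:round} on $(x,y_k,\lambda,\eta,\beta_j)$.
\State Spend one epoch at $x$ to compute $\nabla P_k(x)$.
\Until{the computed vector has norm at most $2\zeta$}
\State $x_{k+1}:=x$.
\EndFor
\State \textbf{Output:} $x_K$.
\end{algorithmic}
\end{algorithm}

If $\lambda=L$, we replace each call to Algorithm~\ref{alg:round} by two full gradient steps on $P_k$ with step size $1/(2L)$, which also take two epochs. This case gives the term $\sqrt\kappa$ in \eqref{eq:T}.

\section{Technical Assumptions and Key Bounds}\label{sec:ass}

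\subsection{Technical Assumptions}
\begin{ass}[Smoothness and convexity]\label{as:1}
Each $f_i:\R^d\to\R$ is convex with an $L$-Lipschitz gradient, and $\frac1n\sum_i\norm{\nabla f_i(w_*)}^2\le\sigma^2$.
\end{ass}
\begin{ass}[Lipschitz Hessian]\label{as:2}
The average $F$ is twice differentiable, and $\nabla^2F$ is $M$-Lipschitz in the operator norm, where $M>0$.
\end{ass}
\begin{ass}[Strong convexity]\label{as:3}
The average $F$ is $\mu$-strongly convex, where $\mu>0$.
\end{ass}
Assumptions~\ref{as:1} and~\ref{as:3} are those of \cite{SMG24}. Remark~\ref{rem:M} explains why we add Assumption~\ref{as:2}.

\subsection{Basic Notations}
Let $D_G(w,w'):=G(w)-G(w')-\ip{\nabla G(w'),w-w'}$ be the Bregman divergence of a function $G$, and let
\[
V(w):=\frac1n\sum_{i=1}^n\norm{\nabla f_i(w)-\nabla F(w)}^2 .
\]
A convex $\ell$-smooth function $G$ satisfies \cite{Nes04}
\begin{equation}\label{eq:coco}
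\norm{\nabla G(w)-\nabla G(w')}^2\le2\ell\,D_G(w,w'),
\end{equation}
and the map $w\mapsto w-\gamma\nabla G(w)$ is nonexpansive for $0\le\gamma\le2/\ell$. Applying \eqref{eq:coco} to each $f_i$ gives
\begin{equation}\label{eq:var}
V(w)\le2V(w')+4L\min\{D_F(w,w'),D_F(w',w)\}.
\end{equation}

We call a $C^2$ function $F$ \emph{$(\lambda,r)$-stable} if
\[
\nabla^2F(w)+\lambda I\preceq\tfrac{16}{15}\big(\nabla^2F(w')+\lambda I\big)\qquad\text{whenever }\norm{w-w'}\le r .
\]
If Assumption~\ref{as:2} holds and $P$ is $\nu$-strongly convex, then $F$ is $(\lambda,r)$-stable with $r=\nu/(15M)$. This is the only way in which our upper bounds use Assumption~\ref{as:2}.

A gradient oracle is \emph{$\tau$-accurate} if each answer is within distance $\tau$ of the requested gradient $\nabla f_i(z)$. The error may depend on the current query and on the past.

\subsection{Key Derivations}
Our key lemma shows that one round contracts the gap, with no additive noise term. Neither the learning rate nor the condition on $n$ depends on the current gap. Only the momentum does.

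\begin{lem}\label{lem:key}
Suppose that Assumption~\ref{as:1} holds, $0\le\lambda\le L$, $F$ is $(\lambda,r)$-stable, and $P$ is $\nu$-strongly convex with $\nu>0$. Let $E>0$, $P(x)-P_*\le E$ and $V(x)\le\bar\sigma^2$. Let $q\in(0,1]$ satisfy
\begin{equation}\label{eq:ncond}
n\ge\frac{2^{15}}{q^2}\Big(\frac L\nu+\frac{\bar\sigma^2}{\nu^2r^2}\Big).
\end{equation}
Run Algorithm~\ref{alg:round} with $\eta=16/(q\nu)$ and $1-\beta=\min\{1,\frac4r\sqrt{E/\nu}\}$. Then, with probability at least $1-q$:
\begin{enumerate}
\item[(i)] $P(x^+)-P_*\le E/4$ if the gradients are exact;
\item[(ii)] $P(x^+)-P_*\le E/2$ if the oracle is $\tau$-accurate with $\tau\le\sqrt{E/L}/(5\eta)$.
\end{enumerate}
\end{lem}
The proof is in Appendix~\ref{app:key}.

\section{Theoretical Convergence Results}\label{sec:ub}

\subsection{Convex Case: Main Result and Consequences}
Fix $\Delta\ge F(x_0)-F_*$, $R\ge\norm{x_0-w_*}$ and $0<\eps\le\min\{\Delta,LR^2\}$. Let $\bar\sigma^2$ bound $V$ on the set $\{F\le F_*+4\Delta\}$. By \eqref{eq:var}, we can always take $\bar\sigma^2=2\sigma^2+16L\Delta$. Given $\lambda$ and $r$, set
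\begin{equation}\label{eq:par}
\begin{gathered}
J:=\Big\lceil\log_2\frac{2^{15}L\Delta R^2}{\eps^2}\Big\rceil,\qquad
K:=\Big\lfloor R\sqrt{8\lambda/\eps}\Big\rfloor,\qquad
\zeta:=\frac\eps{48R},\\
\eta:=\frac{32J}\lambda,\qquad
1-\beta_j:=\min\Big\{1,\frac4r\sqrt{\frac{2^{1-j}\Delta}\lambda}\Big\}.
\end{gathered}
\end{equation}

\begin{thm}\label{thm:cvx}
Suppose that Assumption~\ref{as:1} holds and $\eps/R^2\le\lambda\le L$. If $\lambda<L$, suppose also that $F$ is $(\lambda,r)$-stable and that
\begin{equation}\label{eq:ncond2}
n\ge2^{17}J^2\Big(\frac L\lambda+\frac{\bar\sigma^2}{\lambda^2r^2}\Big).
\end{equation}
Run Algorithm~\ref{alg:acc} with the parameters \eqref{eq:par} and a $\tau$-accurate oracle, where $0\le\tau\le\lambda\eps/(2^{15}JLR)$. Then it stops almost surely, and its output satisfies $F(x_K)-F_*\le\eps$. The expected number of epochs is at most $12JR\sqrt{\lambda/\eps}$.
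\end{thm}

\begin{proof}
Since $\tau\le\zeta$, every accepted point satisfies $\norm{\nabla P_k(x_{k+1})}\le3\zeta$. Lemma~\ref{lem:outer} then gives the bound on $F(x_K)$. It also gives $P_k(x_k)\le F_*+2\Delta$ at the start of each outer iteration $k$.

Fix $k$, put $E_j:=2^{1-j}\Delta$, and consider one attempt of the repeat loop, conditionally on the past. Since $F_*\le\min P_k\le F_*+2\Delta$, the attempt starts with $P_k(x)-\min P_k\le E_0$. For the same reason, any point with $P_k(x)-\min P_k\le E_j$ has $F(x)\le F_*+4\Delta$, and hence $V(x)\le\bar\sigma^2$. The choice of $J$ gives
\[
E_J\le\frac{\eps^2}{2^{14}LR^2}\le E_{J-1}.
\]
The right inequality implies $\tau\le\sqrt{E_j/L}/(5\eta)$ for all $j<J$.

If $\lambda<L$, apply Lemma~\ref{lem:key}(ii) to the $J$ rounds in turn, with $\nu=\lambda$ and $q=1/(2J)$. With probability at least $1/2$, the attempt ends with $P_k(x)-\min P_k\le E_J$.

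If $\lambda=L$, then $P_k$ is $L$-strongly convex and $2L$-smooth, so two exact gradient steps divide the gap by at least four. Oracle errors move their result by at most $\tau/L\le\eta\tau$. By \eqref{eq:lip} below, the same conclusion holds with certainty.

In both cases, $\norm{\nabla P_k(x)}^2\le4LE_J\le\zeta^2$, and the test accepts $x$. So each outer iteration takes at most two attempts in expectation, and each attempt takes $2J+1$ epochs. Since $J\ge15$, the expected total is at most $2(2J+1)K\le12JR\sqrt{\lambda/\eps}$.
\end{proof}

We now choose $\lambda$ for two classes of problems.

\begin{cor}[Lipschitz Hessian]\label{cor:cvx}
Under Assumptions~\ref{as:1} and~\ref{as:2}, Theorem~\ref{thm:cvx} applies with $r=\lambda/(15M)$ and
\begin{equation}\label{eq:lam}
\lambda=\min\Big\{L,\ \max\Big\{\frac\eps{R^2},\ \frac{2^{18}J^2L}n,\ \frac{88\sqrt{JM\bar\sigma}}{n^{1/4}}\Big\}\Big\}.
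\end{equation}
The expected number of epochs is
\[
\Ocal\Big(J+J^2R\sqrt{\frac L{n\eps}}+J^{5/4}\frac{R\,(M\bar\sigma)^{1/4}}{n^{1/8}\sqrt\eps}\Big).
\]
\end{cor}
\begin{proof}
If $\lambda<L$, each of the two terms on the right of \eqref{eq:ncond2} is at most $n/2$, because $88^4\ge225\cdot2^{18}$. Substitute \eqref{eq:lam} into Theorem~\ref{thm:cvx}.
\end{proof}

\begin{cor}[Logistic regression]\label{cor:log}
Let $f_i(w)=\log(1+e^{-\ip{a_i,w}})$ with $\norm{a_i}\le1$, and suppose that $F$ has a minimizer. Then Theorem~\ref{thm:cvx} applies with $L=1/4$, $\bar\sigma=1$, $r=1/16$ and $\lambda=\min\{L,\max\{\eps/R^2,2^{13}J/\sqrt n\}\}$. The expected number of epochs is $\Ocal(J+J^{3/2}Rn^{-1/4}\eps^{-1/2})$.
\end{cor}
\begin{proof}
All gradients have norm at most one, so $V\le1$. The scalar loss $l$ satisfies $|l'''|\le l''$ \cite{Bach10}. Hence $\nabla^2F(w)\preceq e^{\norm{w-w'}}\nabla^2F(w')$, and $e^{1/16}\le16/15$ gives stability. If $\lambda<L$, then $J/\sqrt n\le2^{-15}$, and each term on the right of \eqref{eq:ncond2} is again at most $n/2$.
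\end{proof}

\begin{rem}[Convergence rates]
Once $T$ exceeds a logarithmic threshold, these bounds correspond to the rates
\[
\tilde\Ocal\Big(\Big(\frac Ln+\frac{\sqrt{M\bar\sigma}}{n^{1/4}}\Big)\frac{R^2}{T^2}\Big)
\qquad\text{and}\qquad
\tilde\Ocal\Big(\frac{R^2}{\sqrt n\,T^2}\Big)
\]
in $T$ expected epochs. Logistic regression is the test problem of \cite{SMG24}. On it we obtain both the factor $n^{-1/2}$ of SGD and the factor $T^{-2}$ of Nesterov's method.
\end{rem}

\subsection{Strongly Convex Case: Main Result and Consequences}
Let $\Delta\ge F(x_0)-F_*$ and $0<\eps\le\Delta/2$. We restart Algorithm~\ref{alg:acc} in stages $t=0,\dots,\lceil\log_2(\Delta/\eps)\rceil-1$. Stage $t$ starts from the previous output and uses \eqref{eq:par} and Corollary~\ref{cor:cvx} with
\[
\Delta_t:=2^{-t}\Delta,\qquad R_t^2:=2\Delta_t/\mu,\qquad\eps_t:=\Delta_t/2,\qquad\bar\sigma_t^2:=2\sigma^2+16L\Delta_t .
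\]
All stages have $J=\lceil\log_2(2^{18}\kappa)\rceil$. Define $\tau_\eps:=\sqrt{\mu\eps}/(2^{19}J\kappa)$.

\begin{thm}\label{thm:sc}
Suppose that Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:3} hold and that the oracle is $\tau_\eps$-accurate. Almost surely, the restarted method returns a point $\hat w$ with $F(\hat w)-F_*\le\eps$. The expected number of epochs is
\[
\Ocal\Big(\log^2(2\kappa)\Big[\Tcal\log\frac\Delta\eps+\Big(\frac{M^2L\Delta}{n\mu^4}\Big)^{1/8}\Big]\Big).
\]
If $L\Delta\le\sigma^2$, the second term in the bracket can be omitted.
\end{thm}

\begin{proof}
Let $\lambda_t$ be the value of \eqref{eq:lam} in stage $t$. We have $\lambda_t\ge\mu/4$ and $\eps_t/R_t=\sqrt{\mu\eps_t}/2\ge\sqrt{\mu\eps/8}$. Hence $\tau_\eps$ meets the requirement of Theorem~\ref{thm:cvx} in every stage.

By induction, stage $t$ starts with a gap of at most $\Delta_t$, and therefore within distance $R_t$ of $w_*$. By Theorem~\ref{thm:cvx}, it ends with a gap of at most $\Delta_{t+1}$. Its expected length is at most
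\[
24J\sqrt{\lambda_t/\mu}=\Ocal\Big(J^2\min\Big\{\sqrt\kappa,\ 1+\sqrt{\frac\kappa n}+\Big(\frac{M\bar\sigma_t}{\mu^2\sqrt n}\Big)^{1/4}\Big\}\Big).
\]
If $L\Delta\le\sigma^2$, then $\bar\sigma_t^2\le18\sigma^2$, and this is $\Ocal(J^2\Tcal)$. In general, use $\bar\sigma_t^{1/4}\le(2\sigma^2)^{1/8}+2^{-t/8}(16L\Delta)^{1/8}$ and sum over $t$.
\end{proof}

For large data sets, neither the outer loop nor the test is needed. A constant learning rate and an exponential schedule for $1-\beta$ suffice.

\begin{cor}[Exponentially scheduled momentum]\label{cor:exp}
Suppose that Assumptions~\ref{as:1}, \ref{as:2} and~\ref{as:3} hold and that the gradients are exact. Let $T$ be even, $q\in(0,1)$, and
\[
n\ge\frac{2^{13}T^2}{q^2}\Big(\kappa+\frac{450M^2(\sigma^2+2L\Delta)}{\mu^4}\Big).
\]
Starting from $x_0$, run rounds $j=0,\dots,T/2-1$ of Algorithm~\ref{alg:round} with $\lambda=0$, $\eta=8T/(q\mu)$ and $1-\beta_j=\min\{1,60M\sqrt{\Delta/\mu^3}\,2^{-j}\}$. With probability at least $1-q$, the gap after these $T$ epochs is at most $2^{-T}\Delta$.
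\end{cor}
\begin{proof}
Apply Lemma~\ref{lem:key}(i) to round $j$ with $\nu=\mu$, $r=\mu/(15M)$, $E=4^{-j}\Delta$, $\bar\sigma^2=2\sigma^2+4L\Delta$, and failure probability $2q/T$. Then take a union bound.
\end{proof}

\section{A Lower Bound for Linear Momentum Methods}\label{sec:lb}
Let $\mathcal F$ be the class of problems, in any dimension, that satisfy Assumptions~\ref{as:1}--\ref{as:3} with given $n,L,\mu,M$ and $\sigma>0$, and that have $F(0)-F_*\le\sigma^2/L$. All methods start at the origin.

\begin{dfn}\label{def:lin}
In each epoch, a \emph{linear momentum method} makes queries $z_1,\dots,z_n$ and receives the oracle's answers $g_k$ for $\nabla f_{\pi(k)}(z_k)$. Here $\pi$ is a fresh uniform permutation, and
\[
z_k=b_k+\sum_{j<k}h_{kj}g_j .
\]
The scalars $h_{kj}$ and the vectors $b_k$ are chosen before the epoch, as arbitrary randomized functions of the past. Each $b_k$ lies in the span of the answers from earlier epochs. The output lies in the span of all answers.
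\end{dfn}

This class contains SMG, the method of \cite{NASG22}, and heavy-ball and Nesterov momentum with any schedules, averaging, gradient accumulation, or restarts between epochs. It also contains Algorithm~\ref{alg:acc}. Memory is not limited. The class excludes SVRG, which queries each sampled component twice, and SAGA, whose coefficients depend on the current index. It also excludes nonlinear updates such as Adam.

We call a method \emph{prescribed} if all its coefficients are fixed in advance, including those that form $b_k$ and the output. Suppose that we feed such a method the answers $g_k=az_k+\omega_k$, as if it ran on $\frac a2\norm{z}^2$ with disturbances $\omega_k$. Then each query and the output have the form $\sum_jc_j\omega_j$, with $j$ ranging over all earlier queries. The \emph{gain} of the method is the supremum of $a\sum_j|c_j|$ over these points and over $a\in[\mu,L]$. For instance, random reshuffling with steps at most $1/L$ has gain at most one.

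\begin{thm}\label{thm:lb}
Let $\Tcal\ge81$, $T\ge1$ and $\eps_0:=\mu\sigma^2/(400nL^2)$. Consider either of the following settings.
\begin{enumerate}
\item[(a)] The oracle is $\tau$-accurate with $\tau>0$, and all linear momentum methods are admitted. Put $m:=\lceil\log_2(2+\sigma/\tau)\rceil$.
\item[(b)] The oracle is exact, and all prescribed methods of gain at most $\Gamma$ are admitted. Put $m:=\lceil\log_2(2+4\Gamma)\rceil$.
\end{enumerate}
Then there are a problem in $\mathcal F$ and an oracle of the stated kind such that the output $\hat w$ of every admitted method after $T$ epochs satisfies
\[
F(\hat w)-F_*\ge\eps_0\exp\Big(-\frac{C\,m\,T\log(2n)}{\Tcal}\Big)
\]
with probability at least $1/2$. Here $C$ is an absolute constant.
\end{thm}

The proof is in Appendix~\ref{app:lb}. The main hard function is an ill-conditioned chain inside a small ball and an isotropic quadratic outside a slightly larger one. A query that reacts strongly to recent gradients is pushed out of the ball by their noise, so it learns nothing about the chain. A query that reacts weakly passes on a signal that decays geometrically along the chain. The restriction on $\tau$ or $\Gamma$ only prevents the method from later amplifying the exponentially small end of that signal.

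\begin{cor}[Minimax epoch complexity]\label{cor:minimax}
Let $0<\eps\le\eps_0/2$. Let $T_*$ be the least $T\ge1$ for which some linear momentum method reaches accuracy $\eps$ within $T$ epochs, with probability at least $3/4$, for every problem in $\mathcal F$ and every $\tau_\eps$-accurate oracle. Then, for absolute constants $c,C>0$,
\[
\frac{c\,\Tcal}{\log^2(2n\kappa)}\le T_*\le C\,\Tcal\log^2(2\kappa)\log\frac{\sigma^2}{L\eps}.
\]
\end{cor}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:sc} with $\Delta=\sigma^2/L$, and stop at four times the bound on the expected number of epochs.

The lower bound is trivial if $\Tcal<81$. Otherwise, Theorem~\ref{thm:lb}(a) gives $T_*\ge\Tcal\log(\eps_0/\eps)/(Cm\log(2n))$. Since $\sigma^2/(\mu\eps)=400n\kappa^2\eps_0/\eps$, we have $m=\Ocal(\log(2n\kappa)+\log(\eps_0/\eps))$. The claim follows because $\eps_0/\eps\ge2$.
\end{proof}

\begin{rem}[Role of the Hessian]\label{rem:M}
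For large $M$ we have $\Tcal=\sqrt\kappa$. So under the assumptions of \cite{SMG24} alone, no method admitted in Theorem~\ref{thm:lb} beats full-batch acceleration at high accuracy by more than a factor $\Ocal(m\log(2n))$. Some further regularity is needed for a larger gain.
\end{rem}

\section{Conclusions}
With an exact anchor and transported gradients, the SMG update converges linearly, using one gradient per step and a constant number of vectors. For strongly convex problems with a Lipschitz Hessian, \eqref{eq:T} is the high-accuracy epoch complexity of linear momentum methods, up to logarithms and under a polynomially small oracle error.

Several questions remain. First, we have not proved the lower bound for exact gradients and unbounded gain, and we do not claim that the rates of Corollaries~\ref{cor:cvx} and~\ref{cor:log} are optimal. Second, our parameters use bounds on the problem constants, and we have not optimized the numerical constants or tested the method. A rule that adapts $\beta$ to the observed anchors would be a natural step towards a practical version. Third, the start-up term in Theorem~\ref{thm:sc} may be avoidable.

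\appendix

\section{Technical Lemmas}

\subsection{One reshuffled epoch}
\begin{lem}\label{lem:epoch}
Let $\phi_1,\dots,\phi_n$ be convex and $\ell$-smooth. Let $u$ minimize their average $\Phi$, and put $\varsigma^2:=\frac1n\sum_i\norm{\nabla\phi_i(u)}^2$. Fix $z_0$ and $0<\gamma\le1/(6\ell)$. For a uniform permutation $\pi$, let $z_{k+1}=z_k-\gamma\nabla\phi_{\pi(k+1)}(z_k)$. Then $\bar z:=\frac1{n+1}\sum_{k=0}^nz_k$ satisfies
\[
\E\,\Phi(\bar z)-\Phi(u)\le\frac{\norm{z_0-u}^2}{2\gamma n}+3\gamma\varsigma^2 .
\]
\end{lem}
\begin{proof}
For $0\le k<n$, write $\phi_{(k)}:=\phi_{\pi(k+1)}$ and
\[
a_k:=\E\,\phi_{(k)}(z_k),\qquad G_k:=\E\norm{\nabla\phi_{(k)}(z_k)}^2,\qquad H_k:=\E\norm{\nabla\phi_{(k)}(z_k)-\nabla\phi_{(k)}(u)}^2 .
\]
If $j\ge k$, then $\E\,\phi_{(j)}(z_k)=a_k$ by symmetry. If $j<k$, let $z_k^{-j}$ be the result of steps $0,\dots,k-1$ with step $j$ omitted. The pair $(z_k^{-j},\phi_{(j)})$ has the same law as $(z_{k-1},\phi_{(k-1)})$. Nonexpansiveness gives $\norm{z_k-z_k^{-j}}\le\gamma\norm{\nabla\phi_{(j)}(z_j)}$. By smoothness,
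\[
\E\,\phi_{(j)}(z_k)\le a_{k-1}+\gamma\sqrt{G_{k-1}G_j}+\tfrac12\ell\gamma^2G_j\le a_{k-1}+\gamma(G_{k-1}+G_j).
\]
Summing over $j$, and omitting terms with a zero coefficient, we get for $0\le k\le n$
\[
n\,\E\,\Phi(z_k)\le(n-k)a_k+ka_{k-1}+\gamma\Big(kG_{k-1}+\sum_{j<k}G_j\Big).
\]
In the sum of these bounds over $k$, each $a_k$ and each $\gamma G_k$ has coefficient $n+1$. By convexity,
\begin{equation}\label{eq:stab}
n\,\E\,\Phi(\bar z)\le\sum_{k=0}^{n-1}(a_k+\gamma G_k).
\end{equation}
Next, \eqref{eq:coco} gives $\E\ip{\nabla\phi_{(k)}(z_k),z_k-u}\ge a_k-\Phi(u)+H_k/(2\ell)$. Expanding $\norm{z_{k+1}-u}^2$ and telescoping yields
\[
\sum_k\Big(a_k-\Phi(u)+\frac{H_k}{2\ell}\Big)\le\frac{\norm{z_0-u}^2}{2\gamma}+\frac\gamma2\sum_kG_k .
\]
Combine this with \eqref{eq:stab} and $G_k\le2H_k+2\varsigma^2$. The coefficient of $H_k$ is then $3\gamma-1/(2\ell)\le0$, and the claim follows.
\end{proof}

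\subsection{The inexact outer loop}
\begin{lem}\label{lem:outer}
In the setting of Theorem~\ref{thm:cvx}, let $k'\le K$, and suppose that $\norm{\nabla P_k(x_{k+1})}\le3\zeta$ for all $k<k'$. Then $P_{k'}(x_{k'})\le F_*+2\Delta$. If $k'=K$, then also $F(x_K)-F_*\le\eps$.
\end{lem}
\begin{proof}
Since $P_k$ is $\lambda$-strongly convex and $P_k\ge F$, every $w$ satisfies
\begin{equation}\label{eq:prox}
P_k(w)\ge F(x_{k+1})+\frac\lambda2\norm{w-x_{k+1}}^2-3\zeta\norm{w-x_{k+1}} .
\end{equation}
First take $w=x_k$ and put $\rho:=\norm{x_{k+1}-x_k}$. Since $P_{k+1}(x_{k+1})=F(x_{k+1})+\frac\lambda2(\frac k{k+3})^2\rho^2$, we get
\[
P_{k+1}(x_{k+1})-P_k(x_k)\le3\zeta\rho-\frac{3\lambda\rho^2}{2(k+3)}\le\frac{3\zeta^2(k+3)}{2\lambda}.
\]
These increments sum to at most $9\zeta^2K^2/(2\lambda)\le\eps\le\Delta$. As $P_0(x_0)=F(x_0)$, the first claim follows.

Now put $a_k:=2/(k+2)$, $v_0:=x_0$ and $v_{k+1}:=x_k+(x_{k+1}-x_k)/a_k$. Then $y_k=(1-a_k)x_k+a_kv_k$. The point $w=(1-a_k)x_k+a_kw_*$ satisfies $w-y_k=a_k(w_*-v_k)$ and $w-x_{k+1}=a_k(w_*-v_{k+1})$. Define
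\[
\Psi_0:=\frac\lambda2\norm{x_0-w_*}^2,\qquad\Psi_{k+1}:=\frac{F(x_{k+1})-F_*}{a_k^2}+\frac\lambda2\norm{v_{k+1}-w_*}^2 .
\]
We have $a_0=1$, and $(1-a_k)/a_k^2\le1/a_{k-1}^2$ for $k\ge1$. So \eqref{eq:prox} and the convexity of $F$ give $\Psi_{k+1}\le\Psi_k+\frac{3\zeta}{a_k}\sqrt{2\Psi_{k+1}/\lambda}$. Hence $\sqrt{\Psi_{k+1}}\le\sqrt{\Psi_k}+\frac{3\zeta}{a_k}\sqrt{2/\lambda}$. Since $\sum_{k<K}1/a_k\le K^2$ and $6\zeta K^2\le\lambda R$, we obtain $\Psi_K\le2\lambda R^2$. Therefore $F(x_K)-F_*\le8\lambda R^2/(K+1)^2\le\eps$.
\end{proof}

\subsection{Anti-concentration of a permuted vector}
\begin{lem}\label{lem:anti}
Let $c\in\R^N$ be nonzero with at most $N/2$ nonzero entries, and let $\Pi$ be a uniform permutation matrix. For every $v\in\R^N$,
\[
\mathbb P\big(\norm{\Pi c-v}<\norm c/\sqrt8\big)\le\frac{16}{N-1}.
\]
\end{lem}
\begin{proof}
We may assume that some rearrangement $c'$ of $c$ lies in this ball. On the event in question, $\norm{\Pi c-c'}^2<\norm c^2/2$, so $S:=\ip{\Pi c,c'}>\frac34\norm c^2$. By Cauchy--Schwarz, $\E S=(\sum_jc_j)^2/N\le\frac12\norm c^2$. Let $\bar c$ be the mean entry of $c$. The variance formula for a linear permutation statistic \cite{Hoe51} gives
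\[
\operatorname{Var}S=\frac1{N-1}\Big(\sum_j(c_j-\bar c)^2\Big)^2\le\frac{\norm c^4}{N-1}.
\]
Chebyshev's inequality completes the proof.
\end{proof}

\section{Proofs of Lemma~\ref{lem:key} and Theorem~\ref{thm:lb}}

\subsection{Proof of Lemma~\ref{lem:key}: Contraction of one round}\label{app:key}
\begin{proof}
Put $\theta:=1-\beta$, $\alpha:=15/16$ and $\bar E:=E/\theta^2$. Then $\bar E\ge\nu r^2/16$, with equality if $\theta<1$. We first assume exact gradients, so that $m_0=\nabla P(x)$.

\emph{Step 1: the query points run random reshuffling on a tilted problem.}
Since $w_i-x=\theta(z_i-x)$, a relation that we also use to define $z_n$, we have
\begin{equation}\label{eq:z}
z_{i+1}=z_i-\frac\eta n\nabla\phi_{\pi(i+1)}(z_i),\qquad
\phi_j(z):=f_j(z)+\frac\lambda2\norm{z-y}^2+\frac\beta\theta\ip{m_0,z}.
\end{equation}
Let $\Phi$ be the average of the $\phi_j$, and put $g:=m_0/\theta=\nabla\Phi(x)$. Define
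\begin{align*}
\psi(h)&:=\Phi(x+h)-\Phi(x)=\ip{g,h}+D_P(x+h,x),\\
\varphi(h)&:=\theta^{-2}\big(P(x+\theta h)-P(x)\big)=\ip{g,h}+\theta^{-2}D_P(x+\theta h,x).
\end{align*}
Both functions are $\nu$-strongly convex and vanish at $0$. Put $A:=-\min\varphi$ and $B:=-\min\psi$. By hypothesis, $A\le\bar E$.

\emph{Step 2: comparison of the two functions.}
We claim that
\begin{equation}\label{eq:cmp}
\varphi(\alpha h)\le\alpha\psi(h)\ \text{ whenever }\psi(h)\le\bar E,\qquad\text{and}\qquad\alpha A\le B\le A/\alpha .
\end{equation}
If $\theta=1$, then $\varphi=\psi$, and \eqref{eq:cmp} follows from convexity. So let $\theta<1$. For $\norm h\le r$ and $c\in(0,1]$, put
\[
Q(c):=c^{-2}D_P(x+ch,x)=\int_0^1(1-t)\,h^\top\nabla^2P(x+tch)\,h\,dt .
\]
Stability gives $\alpha Q(c)\le Q(c')$ for all $c,c'\in(0,1]$. Hence, for $\norm h\le r$,
\begin{equation}\label{eq:ball}
\varphi(\alpha h)=\alpha\ip{g,h}+\alpha^2Q(\alpha\theta)\le\alpha\psi(h),\qquad
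\psi(\alpha h)=\alpha\ip{g,h}+\alpha^2Q(\alpha)\le\alpha\varphi(h).
\end{equation}
Let $h_*$ minimize $\varphi$. By strong convexity, every $h$ with $\varphi(h)\le\bar E$ satisfies
\begin{equation}\label{eq:level}
\norm h\le\norm{h-h_*}+\norm{h_*}\le(2+\sqrt2)\sqrt{\bar E/\nu}=\tfrac{2+\sqrt2}4\,r<\alpha r .
\end{equation}
Suppose that $\psi(h)\le\bar E$ and $\norm h>r$. By convexity, $h':=rh/\norm h$ also has $\psi(h')\le\bar E$. Then \eqref{eq:ball} gives $\varphi(\alpha h')\le\bar E$, which contradicts \eqref{eq:level}. So $\psi(h)\le\bar E$ implies $\norm h\le r$, and the first part of \eqref{eq:cmp} follows from \eqref{eq:ball}. Applying that part to the minimizer of $\psi$ gives $\alpha B\le A$. Applying the second inequality of \eqref{eq:ball} to $h_*$ gives $B\ge\alpha A$.

\emph{Step 3: progress on the tilted problem.}
Let $u$ minimize $\Phi$. Then $\norm{x-u}^2\le2B/\nu$ and $D_F(x,u)\le D_\Phi(x,u)=B$. Also $\nabla\phi_j(u)=\nabla f_j(u)-\nabla F(u)$. So \eqref{eq:var} gives
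\[
\frac1n\sum_j\norm{\nabla\phi_j(u)}^2=V(u)\le2\bar\sigma^2+4LB .
\]
Each $\phi_j$ is $2L$-smooth, and \eqref{eq:ncond} implies $\eta/n\le1/(12L)$. Hence Lemma~\ref{lem:epoch} applies. With $h:=\bar z-x$ and $X:=\psi(h)+B\ge0$, it gives
\[
\E X\le\frac B{\eta\nu}+\frac\eta n\big(12LB+6\bar\sigma^2\big).
\]
Now use $B\le\frac{16}{15}\bar E$, $\bar E\ge\nu r^2/16$, the value of $\eta$, and \eqref{eq:ncond}:
\[
\frac{\E X}{\bar E}\le\frac q{15}+\frac{16\cdot96}{qn}\Big(\frac L\nu+\frac{\bar\sigma^2}{\nu^2r^2}\Big)\le\frac q{15}+\frac{3q}{64}\le\frac q8 .
\]
By Markov's inequality, $X\le\bar E/8$ with probability at least $1-q$. On this event $\psi(h)\le\bar E$. Since $x^+=x+\alpha\theta h$, \eqref{eq:cmp} gives
\[
P(x^+)-P_*=\theta^2\big(\varphi(\alpha h)+A\big)\le\theta^2(\alpha X-\alpha B+A)\le\theta^2\big(X+(1-\alpha^2)A\big)\le E/4,
\]
where we used $1-\alpha^2\le1/8$. This proves (i).

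\emph{Step 4: oracle errors.}
Compare the inexact run with the exact run on the same permutation. The anchor has error at most $\tau$. So each step of \eqref{eq:z} is perturbed by at most $\frac\eta n(\tau+\beta\tau/\theta)=\eta\tau/(n\theta)$. By nonexpansiveness, corresponding points $z_i$ differ by at most $\eta\tau/\theta$. The two outputs therefore differ by at most $\eta\tau$. Since $P$ is $2L$-smooth and $\norm{\nabla P}^2\le4L(P-P_*)$, all $w,w'$ satisfy
\begin{equation}\label{eq:lip}
\sqrt{P(w')-P_*}\le\sqrt{P(w)-P_*}+\sqrt L\,\norm{w'-w}.
\end{equation}
On the event of Step 3, the inexact gap is thus at most $(\frac12+\frac15)^2E\le E/2$. This proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}: The lower bound}\label{app:lb}
\begin{proof}
The notation of this proof is local to it. Put
\[
s:=\frac\sigma{\sqrt n},\qquad\delta_1:=\min\Big\{\frac L8,\frac{\sqrt{Ms}}{41}\Big\},\qquad\delta:=\max\Big\{\delta_1,\frac Ln\Big\}.
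\]
By \eqref{eq:T}, $\Tcal\le1+8\sqrt{\delta/\mu}$. Since $\Tcal\ge81$, it follows that $\delta\ge100\mu$ and $\Tcal\le9\sqrt{\delta/\mu}$.

\emph{Step 1: a quadratic chain.}
Define $\varrho=e^{-\vartheta}\in(0,1)$ by $\varrho+1/\varrho=2+8\mu/\delta$. Then
\begin{equation}\label{eq:rho}
\vartheta\le\sqrt{8\mu/\delta}\le26/\Tcal\qquad\text{and}\qquad\varrho^2\ge1/2 .
\end{equation}
Put $p_0:=\lceil19(m+1)T\log_2(2n)\rceil$ and $D:=4p_0$. Let $A\in\R^{D\times D}$ be tridiagonal, with off-diagonal entries $-1$ and diagonal $(2,\dots,2,2-\varrho)$. Then $0\preceq A\preceq4I$. For $b>0$, substitution shows that
\[
Q(x):=\frac\mu2\norm x^2+\frac\delta{16}x^\top Ax-bx_1
\]
has the minimizer $x^*=\frac{8b}\delta(\varrho,\varrho^2,\dots,\varrho^D)$. We can therefore prescribe $\norm{x^*}$ by choosing $b$. Write $x^{>j}:=(x_{j+1},\dots,x_D)$, which is empty for $j\ge D$. Summing the geometric series gives
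\begin{equation}\label{eq:tail}
\norm{(x^*)^{>j}}\ge\varrho^j\norm{x^*}/\sqrt2\qquad\text{for }j\le D/2 .
\end{equation}

\emph{Step 2: the case $\delta_1<L/n$.}
Here we use a separable problem of the type in \cite{LZ18}, with exact gradients. Take $\norm{x^*}=s/L$. For $z=(x^{(1)},\dots,x^{(n)})\in(\R^D)^n$, put
\[
f_i(z):=\frac\mu2\norm z^2+n\Big(\frac\delta{16}x^{(i)\top}Ax^{(i)}-bx^{(i)}_1\Big).
\]
Each $f_i$ is convex, with smoothness constant at most $\mu+L/2\le L$. The average $F=\sum_iQ(x^{(i)})$ is a $\mu$-strongly convex quadratic, with minimizer $z_*=(x^*,\dots,x^*)$. We have $F(0)-F_*\le\frac L2\norm{z_*}^2\le\sigma^2/L$. The vector $\nabla f_i(z_*)-\mu z_*$ has the single nonzero block $-n\mu x^*$, so $V(z_*)\le n^2\mu^2\norm{x^*}^2\le\sigma^2$. Hence the problem belongs to $\mathcal F$.

Only an answer for $f_i$ can extend the support of the $i$th block, and it does so by at most one coordinate. After $T$ epochs, every block of the output vanishes beyond coordinate $T$. By \eqref{eq:tail}, the gap is at least $\mu\sigma^2\varrho^{2T}/(4L^2)$. With \eqref{eq:rho}, this proves the theorem in this case. From now on, $\delta=\delta_1\ge L/n$.

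\emph{Step 3: a chain confined to a ball.}
Put $r:=s/(20\delta)$ and take $\norm{x^*}=r$. Write $z=(x,y)\in\R^D\times\R^n$ and $z^{>j}:=x^{>j}$. Let $B:=(I-A/8)\oplus I$, so that $\frac12I\preceq B\preceq I$, and let $\rho(z):=z^\top Bz/r^2$. Define $\chi$ by $\chi(0)=0$ and
\[
\chi'(t)=\begin{cases}1,&t\le1,\\1-3(t-1)^2+2(t-1)^3,&1\le t\le2,\\0,&t\ge2.\end{cases}
\]
Then $0\le\chi'\le1$ and $-\frac32\le\chi''\le0$, and $\chi''$ is $6$-Lipschitz. Let $\xi_i:=(0,\sigma(e_i-\frac1n\mathbf 1))$, where $e_i$ is the $i$th unit vector of $\R^n$ and $\mathbf 1$ is the all-ones vector. Define
\[
F(z):=\frac{\mu+\delta}2\norm z^2-\frac{\delta r^2}2\chi(\rho(z))-bx_1,\qquad f_i(z):=F(z)+\ip{\xi_i,z}.
\]
The $f_i$ have average $F$, and $V\le\sigma^2$ everywhere. The Hessian is
\[
\nabla^2F(z)=(\mu+\delta)I-\delta\chi'(\rho)B-\frac{2\delta}{r^2}\chi''(\rho)(Bz)(Bz)^\top .
\]
It is constant where $\rho\ge2$. Where $\rho\le2$, we have $\norm{Bz}\le\sqrt2\,r$ and $\norm{\nabla\rho}\le2\sqrt2/r$. It follows that $\mu I\preceq\nabla^2F\preceq(\mu+7\delta)I\preceq LI$. Differentiating $\chi'(\rho)$, $\chi''(\rho)$ and $(Bz)(Bz)^\top$ in turn bounds the Lipschitz constant of $\nabla^2F$ by
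\[
(3+48+6)\sqrt2\,\frac\delta r\le\frac{81\delta}r=\frac{1620\,\delta^2}s\le M .
\]
For $\norm z\le r$ we have $F(z)=Q(x)+\frac\mu2\norm y^2$. So $z_*=(x^*,0)$, and $F(0)-F_*\le\delta r^2\le s^2/\delta\le\sigma^2/L$. Hence the problem belongs to $\mathcal F$.

Put $u(z):=\delta\chi'(\rho(z))Bz$ and $U:=2\delta r=s/10$. Since $B$ is tridiagonal on the $x$ coordinates and $\frac12I\preceq B\preceq I$,
\begin{equation}\label{eq:u}
u(z)=0\ \text{ if }\norm z\ge2r,\qquad\norm{u(z)}\le U,\qquad\norm{u(z)^{>j+1}}\le\delta\norm{z^{>j}} .
\end{equation}
In setting (b), let $\tilde u:=u$. In setting (a), obtain $\tilde u(z)$ from $u(z)$ by setting $u(z)^{>j}$ to zero, where $j$ is the least index with $\norm{u(z)^{>j}}\le\tau$. Let $\mathsf e$ be the unit vector of the coordinate $x_1$. The oracle answers a query for $\nabla f_i(z)$ with
\[
(\mu+\delta)z+\xi_i-b\,\mathsf e-\tilde u(z).
\]
It is $\tau$-accurate in (a) and exact in (b).

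Number the queries $z_1,\dots,z_{nT}$ consecutively. Let $i_k$ be the component used at query $k$, and put $u_k:=u(z_k)$ and $\tilde u_k:=\tilde u(z_k)$. Substituting the answers recursively into Definition~\ref{def:lin} gives
\begin{equation}\label{eq:closed}
z_k=\sum_{j<k}c_{kj}\big(\xi_{i_j}-b\,\mathsf e-\tilde u_j\big).
\end{equation}
The scalars $c_{kj}$ are determined before the epoch that contains query $k$. The output has the same form, and we treat it as a final query. In setting (b), $\delta\sum_j|c_{kj}|\le\Gamma$, because $\mu+\delta\in[\mu,L]$. Beyond the first chain coordinate, only the terms $\tilde u_j$ contribute to the $x$ part of \eqref{eq:closed}.

\emph{Step 4: few queries can react strongly and stay in the ball.}
Split each epoch into consecutive blocks as follows: when $N$ components remain unused, the next block consists of $\lceil N/2\rceil$ queries. An epoch has at most $\log_2(2n)$ blocks.

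Fix a block and condition on everything before it. The $N$ unused components then arrive in uniform order. For a query $k$ in the block, let $I_k$ be the set of earlier queries in the same block, and put $\hat c_k:=(c_{kj})_{j\in I_k}$. Note that $|I_k|\le(N-1)/2$. By \eqref{eq:closed}, the $y$ part of $z_k$ is
\[
v_k+\sigma\sum_{j\in I_k}c_{kj}e_{i_j}-\sum_{j\in I_k}c_{kj}\,(\text{$y$ part of }\tilde u_j),
\]
where $v_k\in\R^n$ and $\hat c_k$ are fixed by the conditioning. Call query $k$ \emph{lucky} if
\[
\Big\Vert v_k+\sigma\sum_{j\in I_k}c_{kj}e_{i_j}\Big\Vert<\sigma\norm{\hat c_k}/\sqrt8 .
\]
This requires $\hat c_k\ne0$, so at most $(N-1)/2$ queries of the block can be lucky. Apply Lemma~\ref{lem:anti} on the $N$ unused coordinates, with $\hat c_k$ padded by zeros. Each of these queries is lucky with probability at most $16/(N-1)$. So a block contains at most $8$ lucky queries in expectation.

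Suppose that query $k$ is not lucky and $u_k\ne0$. By \eqref{eq:u} and $\norm{\hat c_k}_1\le\sqrt{n/2}\,\norm{\hat c_k}$,
\[
2r>\norm{z_k}\ge\frac\sigma{\sqrt8}\norm{\hat c_k}-U\norm{\hat c_k}_1\ge\Big(\frac s2-U\Big)\norm{\hat c_k}_1=8\delta r\norm{\hat c_k}_1 .
\]
Hence every such query satisfies
\begin{equation}\label{eq:small}
\delta\norm{\hat c_k}_1\le1/4 .
\end{equation}

\emph{Step 5: progress along the chain.}
Call an integer $p\ge1$ a \emph{front} for a set $S$ of queries if
\[
\norm{u_j^{>p+l}}\le2^{-l}U\qquad\text{for all }j\in S\text{ and all integers }l\ge0 .
\]
The same bounds then hold for $\tilde u_j$, and every larger integer is also a front. If $p$ is a front for $S$, every later query $k$ satisfies
\begin{equation}\label{eq:old}
\delta\Big\Vert\sum_{j\in S}c_{kj}\tilde u_j^{>p+m+l}\Big\Vert\le\frac14\,2^{-l}U\qquad\text{for all }l\ge0 .
\end{equation}
In setting (a), the left side is zero, because $\norm{u_j^{>p+m}}\le2^{-m}U\le\tau$. In setting (b), it is at most $\Gamma2^{-m-l}U$, and $\Gamma2^{-m}\le1/4$.

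Let $p$ be a front for all queries before a given block. We go through the block and maintain a front $p'\ge p+m+1$ for all queries made so far, starting from $p'=p+m+1$. Consider the next query $k$.
\begin{itemize}
\item If $u_k=0$, then $p'$ remains a front.
\item Suppose that $u_k\ne0$ and $k$ is not lucky. Split \eqref{eq:closed} into the queries before the block and those in $I_k$. For $l\ge1$, \eqref{eq:u}, \eqref{eq:old} and \eqref{eq:small} give
\[
\norm{u_k^{>p'+l}}\le\delta\norm{z_k^{>p'+l-1}}\le\tfrac14\,2^{-l}U+\tfrac14\,2^{-(l-1)}U\le2^{-l}U .
\]
The case $l=0$ follows from $\norm{u_k}\le U$. So $p'$ remains a front.
\item If $k$ is lucky, apply \eqref{eq:old} to all earlier queries, with the front $p'$. Together with \eqref{eq:u}, it gives $\norm{u_k^{>p'+m+1+l}}\le2^{-l}U$ for all $l\ge0$. We replace $p'$ by $p'+m+1$.
\end{itemize}
Let $Z$ be the total number of blocks plus the total number of lucky queries. We have shown that $1+(m+1)Z$ is a front for all $nT$ queries. By Step 4, $\E Z\le9T\log_2(2n)$. So $Z\le18T\log_2(2n)$ with probability at least $1/2$, and on this event $p_0-m$ is a front.

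\emph{Step 6: the output.}
On this event, apply \eqref{eq:old} to the output with $l=p_0$. By \eqref{eq:rho},
\[
\norm{\hat w^{>2p_0}}\le\frac r2\,2^{-p_0}\le\frac r2\,\varrho^{2p_0}.
\]
By \eqref{eq:tail}, $\norm{z_*^{>2p_0}}\ge r\varrho^{2p_0}/\sqrt2$. Hence $\norm{\hat w-z_*}\ge r\varrho^{2p_0}/5$. Since $\delta\le L/8$, we have $r\ge2s/(5L)$. Strong convexity now gives
\[
F(\hat w)-F_*\ge\frac{\mu r^2}{50}\,e^{-4\vartheta p_0}\ge\eps_0\exp(-104\,p_0/\Tcal).
\]
As $p_0=\Ocal(mT\log(2n))$, the theorem follows.
\end{proof}

\end{document}
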